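# Vanishing Revelations: Approximating the Optimistic Parity Value of Any Finite POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

No algorithm approximates the value of a partially observable Markov decision process (POMDP) with a parity objective. Belly et al. proposed an optimistic semantics in which the state is revealed with a small probability $\varepsilon$ at every step. Each $\varepsilon$ yields an approximable upper bound on the value, and the best such bound is the limit as $\varepsilon$ tends to $0$. We prove that this limit can be approximated to any precision, in doubly exponential time, for every finite POMDP with rational probabilities. The convergence is linear in $\varepsilon$, with an explicit constant that is necessarily doubly exponential. A single finite-memory controller guarantees the limit, up to the chosen precision, for all $\varepsilon>0$ at once. The limit is also the upper semicontinuous envelope of the value under perturbations of the probabilities that preserve the transition graph. Thus the value cannot be approximated, but its envelope can.

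## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent who controls a stochastic system and sees only signals about its state (Åström 1965; Kaelbling, Littman, and Cassandra 1998). Its *value* is the supremum of the probabilities with which the agent can meet a specification. We consider parity specifications, the standard normal form for omega-regular properties. No algorithm approximates the value, even for reachability and a blind agent (Madani, Hanks, and Condon 2003).

Verification therefore relies on bounds. Upper bounds certify that no controller is good enough. They are usually obtained by giving the agent more information, as in the underlying MDP, the fast informed bound (Hauskrecht 2000), and grid interpolation (Lovejoy 1991; Norman, Parker, and Zou 2017). For undiscounted objectives, these bounds come with no general guarantee of tightness.

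**The optimistic semantics** of Belly et al. (2025) gives away very little. It replaces a POMDP $\mathcal P$ by a POMDP $\mathcal P_\varepsilon$ in which every transition reveals its target with probability $\varepsilon$. They showed that almost-sure winning is decidable in such models, and Asadi et al. (2026) showed that their value can be approximated. This value depends on the arbitrary parameter $\varepsilon$, and the bound improves as $\varepsilon$ decreases. We call the limit the *optimistic value*:
$$\mathrm{opt}(\mathcal P)=\lim_{\varepsilon\downarrow0}\mathrm{val}(\mathcal P_\varepsilon).$$

**Example 1.** A blind agent must guess two hidden fair bits. The first is drawn at the start, and the agent may idle before guessing it. A correct guess leads to a state holding the second bit, which must be guessed at the next step. The value is $1/4$, and the underlying MDP has value $1$. In $\mathcal P_\varepsilon$ the agent idles until the first bit is revealed, so $\mathrm{val}(\mathcal P_\varepsilon)=(1+\varepsilon)/2$. The optimistic value is $1/2$.

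This paper asks whether **the best bound that revelations provide can be computed**. Discounting suggests that it cannot. Discounted reachability values are also approximable and also converge monotonically, yet their limit is the value itself, so they have no computable rate of convergence. We show that revelations behave differently.

**Our contributions.** The results hold for every finite POMDP with a parity objective. The algorithmic ones assume rational probabilities. Let $n$ be the number of states, let $\beta$ be the least positive probability, and set
$$\Lambda=(4/\beta)^{n2^n}.$$

- We prove that $0\le \mathrm{val}(\mathcal P_\varepsilon)-\mathrm{opt}(\mathcal P)\le\Lambda\varepsilon$ (Theorem 1). The linear rate is optimal, and the constant has to be doubly exponential in $n$.
- We approximate $\mathrm{opt}(\mathcal P)$ to any precision in doubly exponential time. We also build one finite-memory controller that guarantees the computed number for every positive revelation probability (Theorem 2). Approximation is EXPTIME-hard, and exact comparison with a threshold is undecidable (Theorem 3).
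- We show that $\mathrm{opt}$ is the upper semicontinuous envelope of $\mathrm{val}$ among POMDPs with a given transition graph (Corollary 1).
- We characterize when the optimistic and true value functions coincide (Corollary 2). In particular, the true value is approximable if revelations are available inside certain components, even when the rest of the model is blind.

The third result describes the optimistic value without mentioning revelations. Suppose that the possible state changes are known, but the probabilities of transitions and signals are known only up to a positive tolerance. Every upper bound that is valid within this tolerance is at least $\mathrm{opt}(\mathcal P)$. Every number above $\mathrm{opt}(\mathcal P)$ is a valid bound for an explicit tolerance.

The proofs rest on one structural fact (Proposition 1). Under any strategy, the belief mass that prevents the agent from waiting harmlessly has a bounded expected sum *over all time*. When the agent can wait, the frequency of revelations is irrelevant. Their frequency therefore matters only during a bounded amount of play.

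**Outline.** Section 2 fixes the model. Section 3 proves the structural fact, Section 4 the convergence, and Section 5 the algorithmic results. Sections 6 and 7 discuss related works and perspectives. The longer proofs are in the appendix.

## 2 Preliminaries

We write $\mathcal D(X)$ for the set of probability distributions on a finite set $X$.

### 2.1 POMDPs

A POMDP $\mathcal P=(Q,A,S,\delta,q_0)$ has finite sets of states, actions and signals, a transition function $\delta\colon Q\times A\to\mathcal D(S\times Q)$, and an initial state. We put $n=|Q|$, and $\beta$ is the least positive number $\delta(q,a)(s,q')$. The set of possible next states from $q$ under $a$ is $\mathrm{Succ}(q,a)$. We call the map $\mathrm{Succ}$ the *transition graph*. In a play $q_0a_1s_1q_1a_2\dots$, step $t$ *uses the pair* $(q_{t-1},a_t)$.

**Strategies.** A strategy maps observable histories in $(A\cdot S)^*$ to $\mathcal D(A)$. By Kuhn's theorem, strategies are equivalent to mixtures of pure strategies, and the mixture does not depend on the initial state.

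**Objectives.** A priority function $Q\to\mathbb N$ is fixed throughout. A play is *winning* if the largest priority that it sees infinitely often is even. Reachability and safety are encoded with absorbing states.

### 2.2 Beliefs and belief supports

For a row vector $m\in\mathbb R_{\ge0}^Q$, let $|m|$ be its total mass. Let $e_q$ be the unit vector at $q$. Define
$$\mathrm{val}_{\mathcal P}(m)=\sup_\sigma\sum_q m(q)\,\mathbb P^\sigma_q[\text{win}],\qquad \mathrm{val}(\mathcal P)=\mathrm{val}_{\mathcal P}(e_{q_0}).$$
Let $M_{a,s}(q,q')=\delta(q,a)(s,q')$. From a belief $\mu\in\mathcal D(Q)$, action $a$ produces signal $s$ with probability $|\mu M_{a,s}|$, and the new belief is $\mu M_{a,s}$ normalized. Winning does not depend on finite prefixes, so
$$\mathrm{val}_{\mathcal P}(m)=\max_a\sum_s\mathrm{val}_{\mathcal P}(mM_{a,s}).\tag{1}$$
Supports are updated by $B(b,a,s)=\{q'\mid \exists q\in b,\ \delta(q,a)(s,q')>0\}$. We allow empty supports.

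### 2.3 Revelations and perturbations

A signal $s$ *reveals* $q'$ after $a$ if $B(Q,a,s)=\{q'\}$. A POMDP *reveals on the pair* $(q,a)$ if every $q'\in\mathrm{Succ}(q,a)$ can be reached from $(q,a)$ with a signal that reveals it. It is *strongly revealing* if it reveals on all pairs (Belly et al. 2025).

A POMDP $\mathcal P'=(Q,A,S',\delta',q_0)$ *refines* $\mathcal P$ if there is a map $f\colon S'\to S$ such that
$$\delta(q,a)(s,q')=\sum_{f(s')=s}\delta'(q,a)(s',q').$$
We call $f(s')$ the *ordinary signal*. Refining cannot decrease the value.

**Definition 1 (Optimistic value).** For $0<\varepsilon\le1$, the POMDP $\mathcal P_\varepsilon$ moves like $\mathcal P$. On a transition to $q'$ with signal $s$, the agent receives $(s,q')$ with probability $\varepsilon$, and $s$ otherwise. We set
$$\mathrm{opt}_{\mathcal P}(m)=\lim_{\varepsilon\downarrow0}\mathrm{val}_{\mathcal P_\varepsilon}(m),\qquad \mathrm{opt}(\mathcal P)=\mathrm{opt}_{\mathcal P}(e_{q_0}).$$

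An agent can simulate a smaller $\varepsilon$ by discarding revelations at random, so the limit exists and is an infimum. Each $\mathcal P_\varepsilon$ is a strongly revealing refinement of $\mathcal P$. Hence $\mathrm{val}_{\mathcal P}\le\mathrm{opt}_{\mathcal P}$.

When we compare POMDPs with different signal sets, absent signals have probability $0$.

**Definition 2 (Perturbation).** An *$\varepsilon$-perturbation* of $\mathcal P$ is a POMDP with the same states, actions, initial state and transition graph, whose transition function satisfies $\delta'\ge(1-\varepsilon)\delta$ entrywise.

Both $\mathcal P$ and $\mathcal P_\varepsilon$ are $\varepsilon$-perturbations of $\mathcal P$. A perturbation may change transition probabilities, corrupt signals and introduce new signals.

## 3 Components and risky steps

All notions defined in this section refer to the unperturbed POMDP $\mathcal P$.

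For $E\subseteq Q\times A$, a set $b\subseteq Q$ is *$E$-safe* if some pure strategy uses only pairs of $E$, on every play from every state of $b$. For $C\subseteq Q$, we write *$C$-safe* for $(C\times A)$-safe. A pair $(q,a)$ with $q\in C$ is *$C$-safe* if $B(\{q\},a,s)$ is $C$-safe for every $s$. An agent who knows that the state is $q$ can then play $a$ and remain in $C$ forever without any further revelation.

**Definition 3 (Component).** The *graph of* $C\subseteq Q$ has vertex set $C$, and an edge $q\to q'$ whenever $q'\in\mathrm{Succ}(q,a)$ for some $C$-safe pair $(q,a)$. A nonempty set $C$ is a *component* if its graph is strongly connected and each of its states occurs in a $C$-safe pair.

Let $\Pi_0=\{Q\}$. Obtain $\Pi_{i+1}$ by splitting each $C\in\Pi_i$ into the strongly connected parts of its graph. This sequence of partitions is constant from $i=n-1$ on. The members of $\Pi_{n-1}$ are the *blocks*.

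A pair $(q,a)$ is *safe* if it is $C$-safe for the block $C$ of $q$, and *risky* otherwise. A step is safe or risky according to the pair it uses. We record three facts.

- A safe step does not change the block.
- If $D\subseteq C$, then $D$-safe pairs are $C$-safe. By induction on $i$, a component $D$ is never split. It lies inside a block, and its $D$-safe pairs are safe.
- A block is a component, unless it is a single state with no safe pair.

A block is *accepting* if it contains a component whose largest priority is even. A set of states is *stable* if it is $E$-safe, where $E$ is the set of all safe pairs. A stable set may meet several blocks: the agent can keep the state in its block without knowing which block that is. The *unstable mass* of a belief is
$$u(\mu)=\min\{\mu(Q\setminus b)\mid b\text{ stable}\}.$$

**Proposition 1.** Consider any $\frac12$-perturbation of $\mathcal P$, any initial belief and any strategy. Let $\mu_t$ be the belief after $t$ steps in this perturbation.

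1. Almost surely, the set of states visited infinitely often is a component.
2. $\displaystyle \mathbb E[\text{number of risky steps}]+\sum_{t\ge0}\mathbb E[u(\mu_t)]\le\Lambda$.

The bound does not depend on how rare or how informative the additional signals are. The next lemma describes what revelations allow at any positive rate.

**Lemma 1.** Let $\mathcal P'$ refine $\mathcal P$ and reveal on every safe pair. Pure finite-memory strategies achieve each of the following almost surely in $\mathcal P'$.

1. (*Waiting.*) From a stable set, obtain a revelation without changing block.
2. (*Moving.*) From a known state of a component, obtain a revelation of any prescribed state of that component without leaving it.
3. (*Winning.*) From a known state of an accepting block, win.

These strategies read only ordinary signals and revealed states, and they do not depend on $\mathcal P'$.

Both statements are proved in Appendix A. Moving may require several revelations in a row. This is very unlikely when $\varepsilon$ is small, but a failed attempt can be repeated at no cost.

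## 4 Convergence to the optimistic value

### 4.1 Admissible functions

**Definition 4.** Let $W\colon\mathbb R_{\ge0}^Q\to\mathbb R_{\ge0}$, and put $x(q)=W(e_q)$. The function $W$ is *admissible* if:

- **(A1)** it is positively homogeneous, subadditive and nondecreasing, and $W(m)\le|m|$;
- **(A2)** $W(m)\ge\sum_sW(mM_{a,s})$ for all $m$ and $a$;
- **(A3)** $x$ is constant on each block and equals $1$ on accepting blocks;
- **(A4)** $W(m)=m\cdot x$ whenever the support of $m$ is stable.

Every admissible $W$ satisfies, for every belief $\mu$,
$$\mu\cdot x-u(\mu)\le W(\mu)\le\mu\cdot x.\tag{2}$$
The upper bound follows from (A1). For the lower bound, restrict $\mu$ to a stable set attaining $u(\mu)$, and apply monotonicity and (A4). Thus learning the state is worth at most $u(\mu)$.

**Proposition 2.** The function $W=\mathrm{opt}_{\mathcal P}$ is admissible. Moreover:

1. for every $m$, some action gives equality in (A2);
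2. every non-accepting block on which $x>0$ contains a state $r$ with a risky pair $(r,a)$ such that $\sum_sW(e_rM_{a,s})=x(r)$.

The proof is in Appendix B.

**Proposition 3.** Let $W$ be admissible, let $0<\varepsilon\le1$, and let $\mathcal P'$ be an $\varepsilon$-perturbation of $\mathcal P$. Then $\mathrm{val}_{\mathcal P'}(\mu_0)\le W(\mu_0)+\Lambda\varepsilon$ for every belief $\mu_0$.

*Proof.* The claim is trivial if $\varepsilon>1/2$, so assume $\varepsilon\le1/2$. Write $\delta'=(1-\varepsilon)\delta+\varepsilon\gamma$. Each $\gamma(q,a)$ is a probability distribution whose target states lie in $\mathrm{Succ}(q,a)$.

Define a POMDP $\mathcal P^+$ as follows. With probability $1-\varepsilon$, it follows $\delta$. With probability $\varepsilon$, it draws $(s',q')$ from $\gamma$, moves to $q'$, and emits the fresh signal $(s',q')$. This POMDP refines $\mathcal P'$, so it suffices to bound its value. It is also a $\frac12$-perturbation of $\mathcal P$.

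Fix a strategy in $\mathcal P^+$. Condition on an observable history with belief $\mu_t=\mu$ and on the next action $a$. Let $z$ be the $\mu$-mass of the states $q$ for which $(q,a)$ is risky. From any other state, all successors have the same value of $x$ as that state, by (A3). The conditional expectation of $W(\mu_{t+1})$ is therefore at most
$$(1-\varepsilon)\sum_sW(\mu M_{a,s})+\varepsilon(\mu\cdot x+z)\ \le\ W(\mu)+\varepsilon\big(u(\mu)+z\big),$$
by (A2) and (2). The number $z$ is the conditional probability that step $t+1$ is risky. Summing over $t$ and applying Proposition 1(2), we get
$$\mathbb E[W(\mu_T)]\le W(\mu_0)+\Lambda\varepsilon\qquad\text{for every }T.$$

By Proposition 1(1), almost every winning play eventually stays in an accepting block, where $x=1$. Fatou's lemma and (2) give
$$\mathbb P[\text{win}]\le\liminf_T\mathbb E[x(q_T)]=\liminf_T\mathbb E[\mu_T\cdot x]\le\liminf_T\mathbb E[W(\mu_T)+u(\mu_T)].$$
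Finally, $\mathbb E[u(\mu_T)]\to0$, since these numbers have a finite sum. ∎

### 4.2 The rate and the envelope

**Theorem 1.** Let $\mathcal P$ be a finite POMDP with a parity objective. For $0<\varepsilon\le1$, every $\varepsilon$-perturbation $\mathcal P'$ of $\mathcal P$ satisfies $\mathrm{val}(\mathcal P')\le\mathrm{opt}(\mathcal P)+\Lambda\varepsilon$. In particular,
$$\mathrm{opt}(\mathcal P)\le\mathrm{val}(\mathcal P_\varepsilon)\le\mathrm{opt}(\mathcal P)+\Lambda\varepsilon.$$
Furthermore, $\mathrm{opt}_{\mathcal P}$ is the least admissible function.

*Proof.* The upper bounds follow from Propositions 2 and 3, and the lower bound holds because $\mathrm{opt}$ is an infimum. If $W$ is admissible, Proposition 3 gives $\mathrm{val}_{\mathcal P_\varepsilon}(\mu)\le W(\mu)+\Lambda\varepsilon$ for every belief $\mu$. Letting $\varepsilon\to0$ shows that $\mathrm{opt}_{\mathcal P}\le W$. ∎

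Now fix the states, actions, initial state, priorities and transition graph, and allow any finite signal set. For two POMDPs in this class, let $d(\mathcal P,\mathcal P')$ be the largest difference between corresponding entries of their transition functions.

**Corollary 1.** Within this class,
$$\mathrm{opt}(\mathcal P)=\lim_{r\downarrow0}\ \sup\{\mathrm{val}(\mathcal P')\mid d(\mathcal P,\mathcal P')\le r\}.$$
Moreover, $\mathrm{opt}(\mathcal P')\le\mathrm{opt}(\mathcal P)+(\Lambda/\beta)\,d(\mathcal P,\mathcal P')$, where $\Lambda$ and $\beta$ are those of $\mathcal P$. Hence $\mathrm{opt}$ is the least upper semicontinuous function above $\mathrm{val}$.

*Proof.* Put $d=d(\mathcal P,\mathcal P')$. The only nontrivial case is $0<d<\beta$. Then $\mathcal P'$ is a $(d/\beta)$-perturbation of $\mathcal P$, and $\mathcal P'_\varepsilon$ is a $(d/\beta+\varepsilon)$-perturbation for small $\varepsilon$. Apply Theorem 1 and let $\varepsilon\to0$. This proves the inequality, and shows that the displayed limit is at most $\mathrm{opt}(\mathcal P)$. The limit is at least $\mathrm{opt}(\mathcal P)$ because $d(\mathcal P,\mathcal P_\varepsilon)\le\varepsilon$. ∎

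By symmetry, $\mathrm{opt}$ is locally Lipschitz among POMDPs whose transition functions have the same positive entries. The true value is discontinuous even there (Gimbert and Oualhadj 2010).

The transition graph has to be fixed. A new, arbitrarily unlikely transition from a losing sink to a winning sink can raise the value from $0$ to $1$.

## 5 Computing the optimistic value

### 5.1 The algorithm

By a *controller* we mean a pure finite-memory strategy that reads ordinary signals and revealed states. A controller can be run in any refinement of $\mathcal P$.

**Theorem 2.** Given a finite POMDP $\mathcal P$ with rational probabilities, a parity objective and a rational $\eta\in(0,1)$, one can compute a rational number $v$ and a controller such that:

1. $\mathrm{opt}(\mathcal P)-\eta\le v\le\mathrm{opt}(\mathcal P)$;
2. the controller wins with probability at least $v$ in every refinement of $\mathcal P$ that reveals on all safe pairs, and in particular in every $\mathcal P_\varepsilon$.

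The running time is $(\Lambda/\eta)^{O(n)}$ times a polynomial in the input size.

This time is doubly exponential in general. For fixed $n$, it is polynomial in the input size, $1/\beta$ and $1/\eta$. The theorem also shows that $\mathrm{opt}(\mathcal P)$ is the infimum of the values of *all* strongly revealing refinements of $\mathcal P$. Letting the revelation probability depend on the transition cannot give a better bound.

The controller plays in rounds. It moves to a chosen state of its current block and plays a risky action. It then follows a decision tree of bounded depth, bets that the state lies in a stable set, and waits for a revelation. Proposition 1 bounds both the depth and the number of rounds that are needed. The revelation probability affects only the time spent moving and waiting. Appendix C gives the construction.

**Remark 1.** In the model of Belly et al. (2025), a revelation replaces the ordinary signal. The limit is the same under that convention. Theorem 1 gives the upper bound. For the lower bound, our controller needs the ordinary signal accompanying a revelation only during its risky actions and decision trees. These occupy a bounded number $N$ of steps, so the controller loses at most $N\varepsilon$.

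### 5.2 When the optimistic value is the true value

**Corollary 2.** We have $\mathrm{val}_{\mathcal P}=\mathrm{opt}_{\mathcal P}$ if and only if $\mathrm{val}_{\mathcal P}$ satisfies (A3) and (A4). Equality holds in each of the following cases, where Theorem 2 therefore approximates the true value:

1. $\mathcal P$ reveals on every safe pair;
2. every component is a single absorbing state;
3. the objective is safety, that is, bad states are absorbing with priority $1$ and all other states have priority $0$.

*Proof.* The function $\mathrm{val}_{\mathcal P}$ always satisfies (A1) and (A2), and it lies below $\mathrm{opt}_{\mathcal P}$. The equivalence follows from Theorem 1.

In case 1, Lemma 1 applies to $\mathcal P$ itself. Moving and winning give (A3), and waiting gives (A4).

In case 2, blocks are singletons and stable sets consist of absorbing states, so both conditions hold.

In case 3, each bad state is a non-accepting block by itself. From a stable set, the agent can keep the state in its block forever, and so wins from all the states of that set that are not bad. This gives (A4). It also gives (A3), since every state of a component forms a stable singleton. ∎

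The class in case 1 strictly contains the strongly revealing POMDPs, as it imposes nothing on risky pairs. Approximability for safety was already known; see the discussion by Fijalkow et al. (2026).

### 5.3 Lower bounds

Example 1 shows that the linear rate in Theorem 1 cannot be improved. The following limitations are proved in Appendix D.

**Theorem 3.**

1. For each $m\ge2$, there is a POMDP with a reachability objective, $4m+3$ states and $\beta=1/(2m)$, such that $\mathrm{val}(\mathcal P_\varepsilon)\ge\mathrm{opt}(\mathcal P)+1/4$ for $\varepsilon=2^{3-2^m}$.
2. Distinguishing $\mathrm{opt}(\mathcal P)=0$ from $\mathrm{opt}(\mathcal P)=1$ is EXPTIME-hard.
3. It is undecidable whether $\mathrm{opt}(\mathcal P)>1/2$, even for reachability.

## 6 Related works

Belly et al. (2025) introduced strong revelations and the optimistic semantics, and solved the almost-sure problem. Asadi et al. (2026) solved the limit-sure problem and approximated parity values of strongly revealing POMDPs in exponential time. Asadi, Chatterjee, and Lurie (2026) treated long-run averages on the same class. For a strongly revealing input, the parity algorithm of Asadi et al. is faster than ours. Applied to $\mathcal P_\varepsilon$, its horizon diverges as $\varepsilon\to0$, and it gives no rule for deciding when $\varepsilon$ is small enough.

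Several of our ingredients come from these papers. The escape argument behind Proposition 1(1) and the use of consecutive revelations in Lemma 1 adapt the completeness proof of Belly et al.; see also Lemmas 13 and 14 of Asadi et al. (2026). Components are a state-based form of the end components of the belief-support MDP of $\mathcal P_\varepsilon$. The new step is the uniform summability bound of Proposition 1(2), together with its use to compare different models.

Collapsing end components and keeping their exits is standard for MDPs (de Alfaro 1997; Brázdil et al. 2014). Fijalkow et al. (2026) use exits and splits of support end components to approximate reachability values of posterior-deterministic POMDPs. Chatterjee et al. (2026) approximate long-run values under a Doeblin condition. These two works compute the true value on a subclass, whereas we compute an envelope of the value on all finite POMDPs.

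Doubly exponential stopping times already appear in the analysis of space-bounded interactive proofs by Condon and Lipton (1989). Our rounding of beliefs is a routine variant of grid methods (Lovejoy 1991; Asadi et al. 2026).

Chen and Liew (2023) prove monotonicity and continuity in the observation probability for *discounted* MDPs with intermittent observations. Demirci, Kara, and Yüksel (2025) bound the sensitivity of optimal costs to model perturbations under regularity assumptions. Kraske et al. (2026) study perturbed observations for a given policy. The telescoping sum in Proposition 3 is that of the usual simulation lemma (Kearns and Singh 2002), with Proposition 1 replacing the finite horizon.

## 7 Perspectives

The optimistic semantics assigns to every finite POMDP with a parity objective a number that does not depend on a revelation probability. This number is the tightest upper bound that is robust to graph-preserving perturbations, and for rational models it can be approximated.

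We leave the exact complexity open: approximation is EXPTIME-hard and in 2-EXPTIME. By Theorem 3(1), an exponential-time algorithm cannot simply evaluate $\mathcal P_\varepsilon$ at an $\varepsilon$ with polynomially many bits.

Any admissible function certifies an upper bound on the true value. It would be useful to know whether conditions (A3) and (A4) improve the bounds of existing solvers in practice.

## Appendix A. Additional details for Section 3

Put $L=2^n$ and $\rho=(\beta/2)^L$.

**Lemma 2.** Suppose that a pure strategy uses only pairs of $E$ during the first $L-1$ steps of every play of $\mathcal P$ from every state of $b$. Then $b$ is $E$-safe. The $E$-safe sets are computable in time $2^{O(n)}$ times a polynomial. From each of them, a witnessing strategy can be chosen to depend only on the current support and to keep that support $E$-safe.

*Proof.* Let $F_0=2^Q$. Let $F_{k+1}$ consist of the sets $b$ for which some action $a$ satisfies $b\times\{a\}\subseteq E$ and $B(b,a,s)\in F_k$ for all $s$. By induction, $F_k$ consists of the sets from which the agent can stay within $E$ for $k$ steps. The sequence decreases and always contains $\emptyset$, so it is constant from $k=L-1$ on. Choosing a suitable action for each set of the fixed point gives the strategy. ∎

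**Lemma 3.** The following hold in every $\frac12$-perturbation of $\mathcal P$.

1. If $q\in C$ and $(q,a)$ is not $C$-safe, then every strategy that starts with $a$ from $q$ leaves $C$ within $L$ steps with probability at least $\rho$.
2. From a belief $\mu$, every strategy makes a risky step within $L$ steps with probability at least $\rho\,u(\mu)$.

*Proof.* By averaging, it suffices to consider a pure strategy $\tau$. Its restriction to the signals of $\mathcal P$ is a strategy of $\mathcal P$. Every history of $\mathcal P$ of length at most $L$ that is consistent with $\tau$ has probability at least $\rho$ in the perturbation, given its first state.

For the first claim, some $B(\{q\},a,s)$ is not $C$-safe. Lemma 2 then provides such a history that starts in $q$ and leaves $C$.

For the second claim, let $b$ be the set of states from which no such history contains a risky step. By Lemma 2, $b$ is stable. A risky step therefore occurs with probability at least $\rho\,\mu(Q\setminus b)\ge\rho\,u(\mu)$. ∎

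The continuation of a strategy after a history is again a strategy. The first claim thus also holds conditionally on the full history up to the action $a$. The second holds conditionally on an observable history.

**Proof of Proposition 1(1).** Fix $C\subseteq Q$ and a pair $(q,a)$, with $q\in C$, that is not $C$-safe. Apply Lemma 3(1) to successive uses of this pair that are at least $L$ steps apart. By the conditional Borel–Cantelli lemma, almost every play that uses the pair infinitely often is outside $C$ infinitely often.

Consequently, almost every play whose set of recurring states is $C$ eventually uses only $C$-safe pairs. From then on it follows the graph of $C$ and visits every vertex infinitely often. If such plays have positive probability, $C$ is a component. There are finitely many sets $C$, so the claim follows. ∎

**Proof of Proposition 1(2).** Call a step *$i$-safe* if its pair $(q,a)$ is $C$-safe for the member $C$ of $\Pi_i$ that contains $q$. Let $U_i$ be the expected number of steps that are not $i$-safe. Let $N_i$ be the expected number of steps that move between different members of $\Pi_i$. All pairs are $Q$-safe, so $U_0=0$.

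A run of consecutive $i$-safe steps follows the graph of one member of $\Pi_i$. It changes strongly connected part at most $n-1$ times. The number of maximal runs exceeds the number of other steps by at most one. Hence
$$N_{i+1}\le U_i+(n-1)(U_i+1)\le n(U_i+1).$$

Suppose that step $t$ is not $(i+1)$-safe. By Lemma 3(1), with conditional probability at least $\rho$, one of the steps $t,\dots,t+L-1$ moves between members of $\Pi_{i+1}$. Each such move is counted for at most $L$ values of $t$. Hence $\rho\,U_{i+1}\le L\,N_{i+1}$.

Together these give $U_{i+1}+1\le(2nL/\rho)(U_i+1)$. The expected number of risky steps is $U_{n-1}$, which is therefore at most $K=(2nL/\rho)^{n-1}$.

By Lemma 3(2), one of the steps $t+1,\dots,t+L$ is risky with probability at least $\rho\,\mathbb E[u(\mu_t)]$. Summing over $t$ gives $\sum_t\mathbb E[u(\mu_t)]\le LK/\rho$. Since $2nL\le2^L$,
$$K+LK/\rho\le(2nL/\rho)^n\le(4/\beta)^{nL}=\Lambda.\qquad∎$$

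**Proof of Lemma 1.** Let $\beta'$ be the least positive probability of $\mathcal P'$.

*Waiting.* Follow the strategy given by Lemma 2 for the set of safe pairs, using ordinary signals. Every step is safe. It preserves the block and produces a revelation with conditional probability at least $\beta'$.

*Moving.* Let $C$ be the component and $q^*$ the prescribed state. From a $C$-safe set, the strategy of Lemma 2 for $C\times A$ uses only $C$-safe pairs. Indeed, it keeps the support $b$ $C$-safe, and $B(\{q\},a,s)\subseteq B(b,a,s)$ for $q\in b$. These pairs are safe, so the agent can wait for a revelation inside $C$.

At a known state $q$, play a $C$-safe action giving the first edge of a shortest nonempty path to $q^*$ in the graph of $C$. If no revelation occurs, the new support is $C$-safe, so wait inside $C$ for one. Repeat from the revealed state. From every known state, with probability at least $(\beta')^n$, the next steps follow a shortest path to $q^*$ and reveal each state on it. Thus $q^*$ is revealed almost surely.

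*Winning.* An accepting block is a component. Move within it to a component $D$ whose largest priority is even. Then repeatedly move, within $D$, to a state of that priority. ∎

## Appendix B. Additional details for Section 4

**Proof of Proposition 2.** Let $0<\varepsilon\le1/2$, and write $V_\varepsilon=\mathrm{val}_{\mathcal P_\varepsilon}$ and $x_\varepsilon(q)=V_\varepsilon(e_q)$.

The function $V_\varepsilon$ is a supremum of linear forms with coefficients in $[0,1]$, so it satisfies (A1). Moving and winning give (A3). If $m$ has stable support, the agent can wait for a revelation and then play almost optimally. The block does not change during the wait, so $V_\varepsilon(m)\ge m\cdot x_\varepsilon$. The reverse inequality follows from (A1), and this gives (A4). All three properties pass to the limit $W=\mathrm{opt}_{\mathcal P}$.

The supremum of the payoffs from $m$, over strategies that start with $a$, is
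$$R_\varepsilon(m,a)=(1-\varepsilon)\sum_sV_\varepsilon(mM_{a,s})+\varepsilon\sum_s(mM_{a,s})\cdot x_\varepsilon.$$
It converges to $R(m,a)=\sum_sW(mM_{a,s})$. Equation (1) for $\mathcal P_\varepsilon$ gives $W(m)=\max_aR(m,a)$ in the limit. This proves (A2) and item 1.

For item 2, let $q$ lie in a non-accepting block $C$, and consider any strategy from $q$ in $\mathcal P_\varepsilon$. A play with no risky step stays in $C$, and by Proposition 1(1) it almost surely loses. Otherwise, the first risky pair $(r,a)$ has $r\in C$. Conditionally on the full history up to that action, the winning probability is at most $R_\varepsilon(e_r,a)$. Hence
$$x_\varepsilon(q)\le\max\big(\{0\}\cup\{R_\varepsilon(e_r,a)\mid r\in C,\ (r,a)\text{ risky}\}\big).$$
Let $\varepsilon\to0$. If $x(q)>0$, some risky pair with $r\in C$ satisfies $R(e_r,a)\ge x(q)=x(r)$. By (A2), equality holds. ∎

## Appendix C. Proof of Theorem 2

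Write $W=\mathrm{opt}_{\mathcal P}$ and $x(q)=W(e_q)$. By Lemma 2 and enumeration of subsets, the blocks, components and stable sets are computable in time $2^{O(n)}$ times a polynomial. The positive integers $k$, $H$ and $D$ are chosen at the end.

**Plans.** A *plan of depth at most $h$* does one of two things. It may stop and name a stable set. If $h\ge1$, it may instead play an action and continue, for each ordinary signal, with a plan of depth at most $h-1$. A plan *succeeds* if the state at which it stops belongs to the named set.

For $y\colon Q\to[0,1]$, the *$y$-payoff* of a plan is the expectation of $y$ at the final state, with failure counted as $0$. It is a linear function of the initial vector $m$, with coefficients in $[0,1]$. Let $J_h^y(m)$ be its maximum over plans of depth at most $h$. Then
$$J_0^y(m)=\max_{b\text{ stable}}\sum_{q\in b}m(q)y(q),\qquad J_{h+1}^y(m)=\max\Big\{J_0^y(m),\ \max_a\sum_sJ_h^y(mM_{a,s})\Big\}.$$
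This quantity is nondecreasing in $m$ and $y$. Removing mass $c$ from $m$ lowers it by at most $c$. Lowering each coordinate of $y$ by at most $c$ lowers it by at most $c|m|$.

**Lemma 4.** For every $m$, we have $J_H^x(m)\ge W(m)-|m|\Lambda/H$.

*Proof.* By homogeneity, assume that $m=\mu_0$ is a belief. In $\mathcal P$, always play an action giving equality in (A2) at the current belief. Then $\mathbb E[W(\mu_t)]=W(\mu_0)$ for all $t$. By Proposition 1(2), some $t<H$ has $\mathbb E[u(\mu_t)]\le\Lambda/H$. Stop at that time and name a stable set attaining $u(\mu_t)$. By (2), the $x$-payoff is at least
$$\mathbb E[\mu_t\cdot x-u(\mu_t)]\ge W(\mu_0)-\Lambda/H.\qquad∎$$

**Rounds.** A *round* starts at a known state of a non-accepting block. The agent moves, if necessary, to a state $r$ of that block and plays an action $a$ such that $(r,a)$ is risky. It then runs a plan of depth at most $H$, chosen according to the ordinary signal received. Finally, it waits for a revelation as if the state were in the named set.

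Plans ignore revelations, so their outcomes have the same law in every refinement. In a refinement covered by Lemma 1, a successful plan is almost surely followed by a revelation in the block where the plan stopped.

For $y$ constant on blocks, define $\Phi y$ to be $1$ on accepting blocks. On any other block $C$, define it to be
$$\max\Big(\{0\}\cup\Big\{\sum_sJ_H^y(e_rM_{a,s})\ \Big|\ r\in C,\ (r,a)\text{ risky}\Big\}\Big).$$
Let $y_0$ be the indicator of the accepting blocks, and let $y_{j+1}=\Phi y_j$.

**Lemma 5.** We have $y_k\ge x-k\Lambda/H-\Lambda/k$.

*Proof.* Call a block *open* if it is non-accepting and $x>0$ on it. For each open block, fix the pair $(r,a)$ from Proposition 2(2), and plans attaining $J_H^x(e_rM_{a,s})$ for each $s$. By Lemma 4, this round has $x$-payoff at least $x(r)-\Lambda/H$.

Play these rounds successively in $\mathcal P_{1/2}$, from a state $q$. Let $Z_j$ be the block after $j$ rounds, or the symbol $\dagger$ if a plan has failed. Freeze this process at $\dagger$ and at blocks that are not open, and put $x(\dagger)=0$. The agent need not observe failure, since $\dagger$ is used only in the analysis. The process $(Z_j)$ is a Markov chain, and
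$$\mathbb E[x(Z_k)]\ge x(q)-k\Lambda/H.$$

Almost surely, each $j$ for which $Z_j$ is open contributes a distinct risky step. Proposition 1(2) gives $\sum_j\mathbb P[Z_j\text{ open}]\le\Lambda$. These probabilities are nonincreasing, so $\mathbb P[Z_k\text{ open}]\le\Lambda/k$. Therefore
$$\mathbb P[Z_k\text{ accepting}]\ge x(q)-k\Lambda/H-\Lambda/k.$$
The operator $\Phi$ maximizes over all rounds. By induction on $k$, we get $y_k(q)\ge\mathbb P[Z_k\text{ accepting}]$. ∎

Lemmas 4 and 5 give
$$J_H^{y_k}(e_{q_0})\ge\mathrm{opt}(\mathcal P)-(k+1)\Lambda/H-\Lambda/k.\tag{3}$$

**Rounding.** Let $G$ be the set of nonnegative vectors of mass at most $1$ whose coordinates are multiples of $1/D$. For $m\neq0$, obtain $[m]\in G$ by rounding down every coordinate of $m/|m|$. Then $|m|[m]\le m$, and the difference has mass at most $|m|n/D$.

Define tables $T_h$ on $G$ and functions $\hat J_h^y$ by $\hat J_h^y(0)=0$ and
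$$\hat J_h^y(m)=|m|\,T_h([m]),\qquad T_0(g)=J_0^y(g),$$
$$T_{h+1}(g)=\max\Big\{J_0^y(g),\ \max_a\sum_s\hat J_h^y(gM_{a,s})\Big\}.$$
Since $\sum_s|gM_{a,s}|=|g|\le1$, induction on $h$ gives
$$\hat J_h^y(m)\ge J_h^y(m)-(h+1)|m|n/D.\tag{4}$$

The maximizing choices define a plan whose memory is a pair $(h,g)$. After action $a$ and signal $s$, the memory becomes $(h-1,[gM_{a,s}])$. If $gM_{a,s}=0$, the plan stops and names $\emptyset$. Payoffs are linear with nonnegative coefficients, and rounding only removes mass. By induction, the plan started with memory $(h,[m])$ has $y$-payoff at least $\hat J_h^y(m)$ from $m$.

**Output.** Define $\hat\Phi$ like $\Phi$, with $\hat J$ in place of $J$. Put $\hat y_j=\hat\Phi^{\,j}y_0$, and output $v=\hat J_H^{\hat y_k}(e_{q_0})$. By (4) and induction, $\hat y_j\ge y_j-j(H+1)n/D$. Together with (3) and (4), this gives
$$v\ge\mathrm{opt}(\mathcal P)-\frac{\Lambda}{k}-\frac{(k+1)\Lambda}{H}-\frac{(k+1)(H+1)n}{D}.$$
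Choose
$$k=\lceil3\Lambda/\eta\rceil,\qquad H=\lceil3(k+1)\Lambda/\eta\rceil,\qquad D=\lceil3n(k+1)(H+1)/\eta\rceil.$$
Then $v\ge\mathrm{opt}(\mathcal P)-\eta$.

**The controller.** The controller runs the plan for $\hat J_H^{\hat y_k}(e_{q_0})$ and waits for a revelation. It then has $k$ rounds left. At a known state with $j$ rounds left, it acts as follows.

- In an accepting block, it switches to the winning strategy of Lemma 1.
- Otherwise, if $j\ge1$ and the block has a risky pair, it plays a round attaining $\hat y_j=\hat\Phi\hat y_{j-1}$.
- In all other cases, it plays a fixed action forever.

Consider any refinement that reveals on all safe pairs. By Lemma 1 and induction on $j$, the controller wins with probability at least $\hat y_j(q)$ from a known state $q$ with $j$ rounds left. It therefore wins with probability at least $v$ from the start. Applying this to every $\mathcal P_\varepsilon$ shows that $v\le\mathrm{opt}(\mathcal P)$.

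**Running time.** The integers $k$, $H$ and $D$ are polynomial in $\Lambda/\eta$. There are $(k+1)(H+1)$ tables, each with at most $(D+1)^n$ entries. Each entry takes $2^n$ times polynomially many arithmetic operations. If $c$ is a common denominator of the probabilities of $\mathcal P$, all table entries have denominators dividing $(Dc)^{(k+1)(H+2)}$. Their bit length is thus polynomial in $\Lambda/\eta$ and the input size. The stated bound follows. ∎

## Appendix D. Proof of Theorem 3

**Item 1.** The agent must guess a hidden bit. It can postpone the guess only by running a binary counter, one secretly chosen digit of which is checked.

The states are $q_0$, a winning sink $\top$, a losing sink $\bot$, and the triples $(\theta,i,c)$ with $\theta,c\in\{0,1\}$ and $1\le i\le m$. The objective is to reach $\top$. From $q_0$, every action leads to $(\theta,i,0)$, with $\theta$ and $i$ uniform and independent, and emits the signal $\mathsf{reset}$. All transitions into sinks emit $\mathsf{end}$. At $(\theta,i,c)$, the actions behave as follows.

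- For $j\in\{0,1\}$, the action $\mathsf{guess}_j$ leads to $\top$ if $j=\theta$, and to $\bot$ otherwise.
- For $1\le j\le m$, the action $\mathsf{inc}_j$ leads to $\bot$ if $i<j$ and $c=0$, or if $i=j$ and $c=1$.
- In all other cases, $\mathsf{inc}_j$ has two equally likely outcomes. It emits $\mathsf{tick}$, and flips $c$ if $i\le j$. Or it emits $\mathsf{reset}$ and moves to $(\theta,i',0)$, with $i'$ uniform.

We first show that the sinks are the only components. Any other component $C$ consists of triples. A $C$-safe action there can produce a reset, so $\{(\theta,i,0)\mid 1\le i\le m\}$ is $C$-safe for some $\theta$.

Read a set $\{(\theta,i,c_i)\mid 1\le i\le m\}$ as the number $\sum_ic_i2^{i-1}$. The only action that avoids the sinks from all its states is $\mathsf{inc}_j$, where $j$ is the lowest zero digit. After $\mathsf{tick}$, the support represents the next number. At $2^m-1$ there is no such action, which is a contradiction.

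By Corollary 2, $\mathrm{opt}(\mathcal P)=\mathrm{val}(\mathcal P)$. This value is $1/2$, because nothing that happens before the guess depends on $\theta$.

In $\mathcal P_\varepsilon$, let the agent count the ticks since the last reset, play the correct increment, and guess $\theta$ at the first revelation. This fails only if $2^m-1$ consecutive ticks occur first. The time of the first revelation has mean $1/\varepsilon$ and is independent of the coins that choose between tick and reset. By a union bound, the failure probability is at most $2^{1-2^m}/\varepsilon=1/4$. Hence $\mathrm{val}(\mathcal P_\varepsilon)\ge3/4$.

**Item 2.** The hardness proof of Belly et al. (2025) reduces almost-sure safety in POMDPs, which is EXPTIME-complete, to strongly revealing POMDPs with CoBüchi objectives. On positive instances, some strategy wins almost surely. On negative instances, their proof shows that every strategy loses almost surely. By Corollary 2, the optimistic values are $1$ and $0$ respectively.

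**Item 3.** It is undecidable whether a probabilistic automaton with rational probabilities accepts some word $w$ with probability $p(w)>1/2$ (Paz 1971; see also Gimbert and Oualhadj 2010). Build a POMDP with a single signal from the automaton and two sinks $\top$ and $\bot$. Each letter follows the automaton with probability $1/2$, and moves to each sink with probability $1/4$. An additional action $\mathsf{stop}$ moves to $\top$ from accepting states of the automaton, and to $\bot$ from its other states.

Playing $w$ and then $\mathsf{stop}$ reaches $\top$ with probability
$$\tfrac12+2^{-|w|}\big(p(w)-\tfrac12\big),$$
and never stopping reaches it with probability $1/2$. The value therefore exceeds $1/2$ if and only if some word has $p(w)>1/2$. Every action can lead to a sink, so the sinks are the only components. By Corollary 2, the value equals the optimistic value. ∎
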